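\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,bm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{The price of software: Almost closed macroscopic levels in reversible lattice dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A macroscopic process behaves like software when microscopic details are of no help in predicting it. The standard examples of such closed levels rest on special structure, which leaves open whether ordinary interacting systems have them. Here we answer an approximate form of this question for local stochastic lattice dynamics in a spatially ergodic state that obeys detailed balance (with a positive transition operator, as is automatic in continuous time). In the thermodynamic limit, and up to a conserved part, every extensive observable belongs to a finely resolved level of at most $k$ extensive variables into which the microstate leaks at most $1/(2k)$ bits per step. No separation of time scales or decay of correlations is needed. The smallest leak of such levels is at least $(\Theta^2/32-o(1))/k$ nats, where $\Theta$ is the angular length of the absolutely continuous relaxation spectrum, and this is attained for regular spectra. For continuous-time systems and gapped observables with $\Theta>0$, we also optimise over all spatial coarse-grainings with $K$ states that determine the sign of the observable: their smallest deviation from lumpability is of order $\log\log K/\log K$. Finally, we exhibit a driven system and an observable whose leak no spatial refinement of finite entropy can reduce.
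\end{abstract}

\maketitle

\section{Introduction}

Much of science proceeds as if macroscopic variables had laws of their own. Rosas \emph{et al.}~\cite{Rosas} made this idea precise by analogy with software. They call a coarse-graining \emph{closed} if the microscopic past adds nothing to its own past for predicting its future. Building on Refs.~\cite{Pfante,Barnett}, they relate this informational property to causal and computational ones, and propose the hierarchy of closed levels as a description of a system's functional architecture.

This theory explains what follows when a closed level is present, but not whether one should be expected. Exact closure is fragile: for a given partition, the lumpable Markov chains form a null set~\cite{Geiger}. Accordingly, the examples of Ref.~\cite{Rosas} rely on conservation laws, interchangeable components, or low-rank couplings. The energy of an Ising model, for instance, is treated there under the assumption that the Hamiltonian is invariant under all permutations of the spins. For an ordinary magnet with short-range couplings two questions remain. Can a given macroscopic observable be completed to a level that is nearly closed? And how large must that level be?

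Here we answer both for equilibrium fluctuations of local stochastic lattice systems. Locality and detailed balance suffice for almost closed levels to exist in any spatially ergodic state, with a bound that contains no parameter of the model. When the observable relaxes through a continuum of rates, closure has a price, and we compute it under the spectral conditions stated below: with the exact constant among extensive levels, and up to constant factors among all spatial coarse-grainings. Without detailed balance, approximate closure can be impossible.

Section~\ref{sec:prelim} introduces the quantities involved and Section~\ref{sec:results} explains the results informally. Section~\ref{sec:cases} applies them to concrete systems, and Section~\ref{sec:discussion} discusses their scope and earlier work. Formal statements and proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

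\subsection{From exact to approximate closure}

Let $\bm X$ be a stationary Markov process, and let $\bm Z$ be a \emph{spatial} coarse-graining, so that $Z_t$ is a function of $X_t$. Its failure to be closed can be measured by the \emph{leak} $\T$ or by the \emph{defect} $\D$:
\begin{equation}
\T(\bm Z)=I(X_{\le0};Z_1|Z_{\le0}),\qquad \D(\bm Z)=I(X_0;Z_1|Z_0).
\end{equation}
The leak is the transfer entropy from micro to macro, called dynamical dependence in Ref.~\cite{Barnett}. It vanishes exactly when $\bm Z$ is informationally closed. The defect measures the deviation from strong lumpability~\cite{GeigerTemmel,Geiger}: it is the excess logarithmic loss of a predictor that sees only the present macrostate. Since $\T\le\D$, a small defect means that the level is both almost closed and almost Markov.

\subsection{Extensive observables and their spectra}

We consider translation-invariant stochastic dynamics on $\Z^d$ with local updates, in a stationary state that is ergodic under translations. We say that the system is \emph{in equilibrium} if its transition operator $P$ is self-adjoint and positive semidefinite. Self-adjointness is detailed balance. Positivity then holds automatically if the system runs in continuous time, or is observed at every second step.

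An \emph{extensive observable} is the sum of the translates of a centred function $f$ over a large box, divided by the square root of the volume. Energy and magnetisation are examples. Such an observable is a superposition of modes that relax by a factor $\lambda\in[0,1]$ per step, with weights described by a measure $\nu$. It is convenient to write $\lambda=\cos\theta$. We denote by $\Theta\in[0,\pi/2]$ the total length, in the variable $\theta$, of the absolutely continuous spectrum of $\nu$.

An \emph{extensive level} records $f$ and finitely many other extensive observables at resolution $\delta$. We let the box grow first and refine the resolution afterwards, so that the microstate cannot be hidden in the digits of a real number. We write $\T_k$ and $\D_k$ for the smallest leak and defect of such levels with at most $k$ variables (Definition~\ref{def:level}).

\section{A spectral approach to approximate closure}
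\label{sec:results}

\subsection{Why equilibrium makes closure possible}

An observable fails to be closed because it mixes modes that relax at different rates. The microstate reveals how the present value is shared among these modes, while the value itself does not. The remedy is to cut the spectrum into $k$ bands and record the contribution of each band separately.

This could make matters worse, as there are now $k$ variables to predict. However, locality makes the noise acting on these variables Gaussian, and detailed balance makes it independent between bands. Each band then leaks an amount of order $1/k^2$. Theorem~\ref{thm:exist} shows that in every equilibrium system, and for every extensive observable whose conserved part has been removed,
\begin{equation}
\T_k\le\D_k\le\frac1{2k}\ \text{bits per step}.
\label{eq:universal}
\end{equation}
The effective theory of the level consists, up to a small error, of $k$ independent autoregressive processes. Halving the bands repeatedly gives nested levels of any finite depth, along which the bound halves at each stage (Corollary~\ref{cor:hierarchy}).

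\subsection{The price of closure}

Could better variables make the leak fall faster? Theorem~\ref{thm:sharp} shows that a continuous spectrum forbids this, even if the level may use its entire past: $\liminf_k k\T_k\ge\Theta^2/32$. If the spectrum is \emph{regular}, meaning that its absolutely continuous part fills its support up to a set of length zero, then
\begin{equation}
\lim_{k\to\infty}k\T_k=\lim_{k\to\infty}k\D_k=\frac{\Theta^2}{32}\ \text{nats}.
\label{eq:law}
\end{equation}
The constant depends on which relaxation rates are present, but not on their weights. It is reached by overlapping spectral windows, and macroscopic memory brings no gain at leading order.

\subsection{Arbitrary coarse-grainings}

A coarse-graining need not be made of extensive variables, so one may hope that a nonlinear encoding does much better. Suppose that the system runs in continuous time, that the relaxation rates of $f$ are bounded away from zero, and that $\Theta>0$. Consider \emph{any} function of the microstate that takes $K$ values and determines whether the observable is above its mean. Theorem~\ref{thm:all} shows that, in the thermodynamic limit, the smallest defect is of order $\log\log K/\log K$. Equivalently, a defect $\varepsilon$ requires a macrostate of
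\begin{equation}
\log K\asymp\varepsilon^{-1}\log(1/\varepsilon)
\label{eq:bits}
\end{equation}
bits, and that many suffice. The band construction is thus optimal up to a constant factor.

\section{Case studies}
\label{sec:cases}

\subsection{Ising models at any temperature}

Consider Glauber dynamics for the nearest-neighbour Ising ferromagnet on $\Z^d$, observed at intervals $\tau$. The plus state is reversible and spatially ergodic at every temperature~\cite{Liggett}. Hence Eq.~\eqref{eq:universal} holds for every dimension, temperature and sampling interval. This includes the critical point, because the proof needs only the noise of a single step to be Gaussian, and not the static fluctuations. Spin-exchange and kinetically constrained dynamics are covered in the same way, in any reversible and spatially ergodic state.

\subsection{The energy of the Ising chain}

In one dimension the price can be computed. Let spin $\sigma_y$ flip at rate $\frac12-\frac\gamma4\sigma_y(\sigma_{y-1}+\sigma_{y+1})$, where $\gamma=\tanh2\beta$ and $0<\beta<\infty$. Let $L$ be the generator, and let $g_r$ be the centred version of $\sigma_0\sigma_r$. Then $g_0=0$, and $f=g_1$ is the energy up to sign. Modulo translations, which change extensive sums only by boundary terms, Glauber's equations~\cite{Glauber} read
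\begin{equation*}
Lg_r=-2g_r+\gamma(g_{r-1}+g_{r+1}),\qquad r\ge1.
\end{equation*}
Thus $g_r=U_{r-1}(u)g_1$, where $u=(2+L)/2\gamma$ and $U_r$ are the Chebyshev polynomials of the second kind.

The bonds $\sigma_y\sigma_{y+1}$ are independent with mean $z=\tanh\beta$, so the covariance per site of $g_1$ and $g_r$ is $r(1-z^2)z^{r-1}$. These numbers are the integrals of $U_{r-1}(\cos q)$ against
\begin{equation*}
\frac2\pi\,\frac{(1-z^2)^2\sin^2q}{(1-2z\cos q+z^2)^2}\,dq,\qquad 0<q<\pi .
\end{equation*}
By the method of moments, this is the limiting spectral measure of the energy in the variable $u=\cos q$. The relaxation rates therefore fill $[2-2\gamma,2+2\gamma]$, the spectrum is regular, and
\begin{equation*}
\Theta=\arccos e^{-2\tau(1+\gamma)}-\arccos e^{-2\tau(1-\gamma)}>0 .
\end{equation*}
The dynamics also has a spectral gap~\cite{Holley}, so Eqs.~\eqref{eq:law} and \eqref{eq:bits} both apply. In particular, every extensive level that contains the energy has a positive leak.

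\subsection{A driven conveyor}
\label{sec:conveyor}

Finally, place independent unbiased spins on a half-plane. At each step, move every layer one site towards the boundary, discard the layer that leaves, and multiply every spin by an independent random sign of mean $\alpha\in(0,1)$. This dynamics is local and noisy, but violates detailed balance. The finely resolved magnetisation of the boundary layer leaks $-\frac12\log(1-\alpha^2)$ nats per step, which can be arbitrarily large. Theorem~\ref{thm:driven} shows that no spatial coarse-graining of finite entropy that contains it leaks less. Recording further layers only moves the place at which microscopic information enters.

\section{Discussion}
\label{sec:discussion}

\subsection{Software without design}

Within the class studied here, approximate closure needs no fine tuning, and the informative quantity is its cost. This matters when emergent variables are sought by minimising the leak~\cite{Barnett}. A small value obtained with many variables does not by itself indicate special organisation, since Eq.~\eqref{eq:universal} guarantees one in any equilibrium system. Equation~\eqref{eq:law} supplies a baseline against which such values can be compared.

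\subsection{Related literature and future work}

Projecting onto finitely many observables goes back to Mori~\cite{Mori}, and Hilbert spaces of extensive observables are standard in fluctuation theory~\cite{Spohn}. Quantitative coarse-graining estimates~\cite{Legoll,Hilder} bound the error of a given reduction, and are small when the discarded variables equilibrate quickly. Reference~\cite{Bittracher} characterises good reaction coordinates through approximate lumpability, and verifies it for slow--fast and metastable systems. Algorithms for minimising $\D$ are surveyed in Ref.~\cite{Geiger}. We know of no earlier existence theorem for almost closed levels in general interacting lattice systems, nor of matching bounds on their size.

Several of our tools come from operator theory. Cutting a spectrum into bands is the idea behind the Weyl--von Neumann theorem, and the obstruction posed by absolutely continuous spectrum is that of the Kato--Rosenblum theorem~\cite[Ch.~X]{Kato}. Voiculescu quantified this obstruction by pairing commutators with a compressed Hilbert transform~\cite{Voiculescu}. His formula concerns positive contractions, and corresponds to a constant $1/(2\pi)$ in Lemma~\ref{lem:operator}. We use his pairing, and exploit the fact that a level defines a projection to reach the constant $1/4$ needed for Eq.~\eqref{eq:law}.

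Our results concern stationary fluctuations and spatial coarse-grainings. They do not cover large departures from equilibrium, or coarse-grainings of whole trajectories. The lower bound of Theorem~\ref{thm:all} is proved for $\D$; we do not know whether it holds for $\T$, or what its sharp constant is. The conveyor shows that the equilibrium assumption cannot be dropped, but which driven systems have almost closed levels remains open.

\subsection{Final remarks}

For local equilibrium dynamics, the search for software leads to a spectral problem. Almost closed levels can be built around any extensive observable, and the continuous part of its relaxation spectrum limits how economical they can be.

\appendix*
\section{THE MATHEMATICS OF ALMOST CLOSED LEVELS}

\subsection{Scenario and basic assumptions}

Logarithms are natural. For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert--Schmidt norms. Real Hilbert spaces are complexified when unitary groups are used. A sequence is \emph{rapidly decreasing} if it is $O(r^{-n})$ for every $n$.

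Let $\mathcal S$ be a standard Borel space, and let $(X_t)_{t\in\Z}$ be a stationary Markov process on $\mathcal S^{\Z^d}$ with marginal law $\rho$ and transition operator $P$. We assume that $X_{t+1}=\Phi(X_t,\omega_{t+1})$, where $\Phi$ commutes with translations and the noise $\omega_{t+1}$ is i.i.d.\ over sites and independent of the past. We use three assumptions.
\begin{itemize}
\item[(A1)] \emph{Locality.} There are maps $\Phi^{(r)}$, depending only on the restriction of $(x,\omega)$ to the ball of radius $r$, such that $\sup_x\mathbb P\{\Phi(x,\omega)(0)\ne\Phi^{(r)}(x,\omega)\}$ is rapidly decreasing.
\item[(A2)] \emph{Ergodicity.} The law $\rho$ is invariant and ergodic under translations.
\item[(A3)] \emph{Equilibrium.} $P$ is self-adjoint and positive semidefinite on $L^2(\rho)$.
\end{itemize}
All three are in force until the last subsection. A \emph{continuous-time system} is a reversible interacting particle system with finite $\mathcal S$ and translation-invariant finite-range rates, sampled at unit intervals. It satisfies (A3), and the graphical construction gives (A1) for every sampling interval~\cite{Liggett}.

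\begin{definition}[Leak and defect]
For a spatial coarse-graining $\bm Z$ with $H(Z_0)<\infty$, let
\begin{equation*}
\T(\bm Z)=H(Z_1|Z_{\le0})-H(Z_1|X_0),\qquad \D(\bm Z)=H(Z_1|Z_0)-H(Z_1|X_0).
\end{equation*}
\end{definition}

Clearly $0\le\T\le\D$. The chain rule gives $I(X_{\le0};Z_1,\dots,Z_n|Z_{\le0})\le n\T(\bm Z)$, so $\T=0$ is equivalent to informational closure as defined in Ref.~\cite{Rosas}.

\subsection{Extensive observables and Gaussian noise}

For $g\in L^2(\rho)$, let $S_Ng$ be $N^{-d/2}$ times the sum of the translates of $g$ over $\{1,\dots,N\}^d$. Its noise at time $t$ is
\begin{equation*}
\Delta_t^N(g)=S_Ng(X_t)-S_NPg(X_{t-1}).
\end{equation*}
A bounded function is \emph{quasi-local} if its uniform distance from the functions of the ball of radius $r$ is rapidly decreasing.

\begin{definition}[Extensive observables]
The space $\mathcal E$ consists of the centred $g\in L^2(\rho)$ for which there are quasi-local $g_n$ with $\lim_n\limsup_N\E\,\Delta_1^N(g-g_n)^2=0$.
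\end{definition}

Our first lemma is the only place where the lattice is used.

\begin{lemma}\label{lem:clt}
For $g\in\mathcal E$, the limit $\|g\|^2=\lim_N\E\,\Delta_1^N(g)^2$ exists, and $\E[e^{i\Delta_1^N(g)}|X_0]\to e^{-\|g\|^2/2}$ in $L^1$.
\end{lemma}

\begin{proof}
Let first $g$ be quasi-local. Combining the approximations of $g$ and $\Phi$ shows that $Pg$ is quasi-local. It also gives, for $\phi(x,\omega)=g(\Phi(x,\omega))-Pg(x)$, uniformly bounded approximations $\phi^{(r)}$ that depend only on the ball of radius $r$, satisfy $\E_\omega\phi^{(r)}=0$, and make $\sup_x\E_\omega|\phi-\phi^{(r)}|^2$ rapidly decreasing. Note that $\Delta_1^N(g)=S_N\phi(X_0,\omega_1)$.

Given $X_0$, translates of $\phi^{(r+1)}-\phi^{(r)}$ are centred, and are independent when more than $2r+2$ apart. Summing over $r$ shows that $S_N(\phi-\phi^{(r)})\to0$ in $L^2$ as $r\to\infty$, uniformly in $N$. The conditional variance of $S_N\phi^{(r)}$ is, up to $O(1/N)$, a spatial average of a bounded function of $X_0$. By (A2) it converges almost surely to a constant. The central limit theorem for bounded, finitely dependent arrays~\cite{Chen}, applied conditionally on $X_0$, gives both assertions for $\phi^{(r)}$. Both are stable under $L^2$ approximation that is uniform as $N\to\infty$. They therefore extend to $\phi$, and then to all of $\mathcal E$.
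\end{proof}

Polarisation defines a semi-inner product $\langle\cdot,\cdot\rangle$ on $\mathcal E$. Applying Lemma~\ref{lem:clt} to linear combinations, one time step after another, shows the following. Given $X_{\le0}$, the law of any finite family $(\Delta_t^N(g_j))_{t\ge1,j}$ converges in probability to a centred Gaussian law that is independent across $t$ and has covariances $\langle g_i,g_j\rangle$.

Let $\K$ be the completion of $\mathcal E$ modulo null vectors. By (A3),
\begin{equation*}
\E\,\Delta_1^N(g)\Delta_1^N(g')=\big(S_Ng,(1-P^2)S_Ng'\big)_{L^2(\rho)} .
\end{equation*}
As $P$ commutes with $S_N$, it induces a self-adjoint operator $0\le A\le1$ on $\K$. By polynomial approximation, $p(P)g$ belongs to $\mathcal E$ and represents $p(A)g$ for every continuous $p$.

Fix $f\in\mathcal E$. Let $\nu$ be its spectral measure for $A$, and let $\mu_N$ be the spectral measure of $S_Nf$ for $P$. The last display gives
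\begin{equation}
(1-\lambda^2)\,\mu_N\to\nu\quad\text{weakly on }[0,1].
\label{eq:weak}
\end{equation}

\begin{definition}[Spectral properties]
The observable $f$ is \emph{gapped} if all $\mu_N$ are supported in a common interval $[0,\lambda_*]$ with $\lambda_*<1$. It is \emph{admissible} if $\|f\|>0$ and either $f$ is gapped or $1\in\supp\nu$. Let $E$ be the set on which the absolutely continuous part of $\nu$ has positive density, and put
\begin{equation*}
\Theta=\int_E\frac{d\lambda}{\sqrt{1-\lambda^2}} .
\end{equation*}
The spectrum is \emph{regular} if $\supp\nu\setminus E$ has Lebesgue measure zero.
\end{definition}

Admissibility only removes conserved quantities. Indeed, $\|f\|=0$ means that $S_Nf(X_1)-S_Nf(X_0)\to0$ in $L^2$. If $\|f\|>0$ and $1\notin\supp\nu$, take a continuous $\chi$ that equals $1$ on $\supp\nu$ and vanishes near $1$. Then $\chi(P)f$ is gapped, and differs from $f$ by an observable of norm zero. From now on $f$ is admissible.

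\subsection{Extensive levels and their entropies}

\begin{definition}[Extensive level]\label{def:level}
Let $f_1=f,f_2,\dots,f_n\in\mathcal E$ be linearly independent in $\K$. The associated level is $Z^{N,\delta}_t=(\lfloor S_Nf_j(X_t)/\delta\rfloor)_{j\le n}$. With infima over all such lists of length $n\le k$, put
\begin{equation*}
\D_k=\inf\ \limsup_{\delta\to0}\limsup_{N\to\infty}\D(\bm Z^{N,\delta}),\qquad
\T_k=\inf\ \liminf_{\delta\to0}\liminf_{N\to\infty}\T(\bm Z^{N,\delta}).
\end{equation*}
\end{definition}

The next lemma turns Gaussian limits into entropy estimates. For a positive definite matrix $\Gamma$, write $h_\delta(\Gamma)=\frac12\log\det(2\pi e\Gamma/\delta^2)$.

\begin{lemma}\label{lem:entropy}
Let $V_N$ and $a_N$ be random vectors in $\mathbb R^n$, with $a_N$ measurable for a $\sigma$-field $\mathcal G_N$. Put $H_N=H(\lfloor V_N/\delta\rfloor\,|\,\mathcal G_N)$.
\begin{itemize}
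\item[(a)] If $V_N-a_N=D_N+e_N$, where $\E D_ND_N^{\mathsf T}\to\Gamma$ and $|e_N|\le b\delta\sqrt n$, then
\begin{equation*}
\limsup_NH_N\le h_\delta(\Gamma)+\tfrac n2\big[\big(1+(1+b)\delta\|\Gamma^{-1/2}\|\big)^2-1\big].
\end{equation*}
\item[(b)] If the law of $V_N-a_N$ given $\mathcal G_N$ converges in probability to $\mathcal N(0,\Gamma)$, then $\liminf_NH_N\ge h_\delta(\Gamma)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h$ denote differential entropy. For (a), put $Y=\delta(\lfloor V_N/\delta\rfloor+U)-a_N$, with $U$ independent and uniform on the unit cube. Then
\begin{equation*}
H_N+n\log\delta=h(Y|\mathcal G_N)\le\tfrac12\log\det(2\pi\Gamma)+\tfrac12\E|\Gamma^{-1/2}Y|^2 .
\end{equation*}
The claim follows from $|Y-D_N|\le(1+b)\delta\sqrt n$ and $\E|\Gamma^{-1/2}D_N|^2\to n$.

For (b), pass to a subsequence along which the conditional laws converge almost surely. For a fixed value of the conditioning, the entropy depends on $a_N$ only modulo $\delta\Z^n$, so we may suppose that $a_N$ converges to some $a$. Entropy is lower semicontinuous, and $H(\lfloor(a+W)/\delta\rfloor)\ge h(W)-n\log\delta=h_\delta(\Gamma)$ for $W\sim\mathcal N(0,\Gamma)$. Fatou's lemma concludes the proof.
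\end{proof}

\subsection{Existence of almost closed levels}

We first bound the defect of the level obtained from a partition of unity on the spectrum.

\begin{proposition}\label{prop:upper}
Let $p_1,\dots,p_k$ be bounded Borel functions that are linearly independent and sum to $1$ in $L^2(\nu)$, and let $\lambda_1,\dots,\lambda_k\in[0,1]$. If $f$ is not gapped, assume that $\lambda_1=1$ and that $p_2,\dots,p_k$ vanish near $1$. Put
\begin{equation*}
G_{ij}=\int p_ip_j\,d\nu,\qquad R_{ij}=\int\frac{(\lambda-\lambda_i)(\lambda-\lambda_j)}{1-\lambda^2}\,p_ip_j\,d\nu ,
\end{equation*}
where the second integrand is $0$ at $\lambda=1$. Then $\D_k\le\frac12\log\det(1+G^{-1}R)\le\frac12\tr(G^{-1}R)$.
\end{proposition}

\begin{proof}
Approximate $p_2,\dots,p_k$ in $L^2(\nu)$ by continuous functions, vanishing on a fixed neighbourhood of $1$ if $f$ is not gapped, and define $p_1$ so that the sum is identically $1$. This changes $G$ and $R$ arbitrarily little. We may thus assume that the $p_j$ are continuous.

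Let $F=(S_Np_j(P)f)_j$ and $\Lambda=\operatorname{diag}(\lambda_j)$. The $j$-th coordinate of $D_N=F(X_1)-\Lambda F(X_0)$ is
\begin{equation*}
\Delta_1^N(p_j(P)f)+S_N(P-\lambda_j)p_j(P)f(X_0).
\end{equation*}
Noise terms are orthogonal to functions of $X_0$, so Eq.~\eqref{eq:weak} gives $\E D_ND_N^{\mathsf T}\to G+R$. The span of the $p_j(P)f$ contains $f$. Pass to any basis of it that begins with $f$, and transform $F,\Lambda,G,R$ accordingly. This preserves $\det(1+G^{-1}R)$.

Lemma~\ref{lem:entropy}(a), with $a_N=\delta\Lambda Z_0$ and $b=\|\Lambda\|$, gives $\limsup_NH(Z_1|Z_0)\le h_\delta(G+R)+O(\delta)$. Lemmas~\ref{lem:clt} and \ref{lem:entropy}(b) give $\liminf_NH(Z_1|X_0)\ge h_\delta(G)$. Subtract, and let $\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:exist}
Under (A1)--(A3), every admissible $f\in\mathcal E$ satisfies, for every $k\ge1$,
\begin{equation*}
\T_k\le\D_k\le-k\log\cos\frac{\pi}{4k}\le\frac{\log2}{2k}.
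\end{equation*}
\end{theorem}

\begin{proof}
Write $\lambda=\cos\theta$, and cut $[0,\pi/2]$ into $k$ bands of width $w=\pi/(2k)$. Let $p_j$ be the indicators of the bands of positive $\nu$-measure. For a band with midpoint $\theta_j$, choose $\lambda_j=\cos\theta_j/\cos(w/2)\le1$. The band containing $\theta=0$ gets $\lambda_j=1$, as Proposition~\ref{prop:upper} requires.

The function $(\cos\theta-\lambda_j)/\sin\theta$ has derivative $(\lambda_j\cos\theta-1)/\sin^2\theta\le0$. At the right end of the band it equals $-\tan(w/2)$. At the left end it equals $\tan(w/2)$, except in the first band, where its limit is $0$. Hence $G$ and $R$ are diagonal and
\begin{equation}
R_{jj}/G_{jj}\le\tan^2(w/2).
\label{eq:band}
\end{equation}
Proposition~\ref{prop:upper} gives $\D_k\le-k\log\cos(w/2)$. The last inequality of the theorem holds because $-x^{-2}\log\cos x$ is increasing.
\end{proof}

\begin{corollary}\label{cor:hierarchy}
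For every $n$ and $\eta>0$ there are lists as in Definition~\ref{def:level}, indexed by $l=0,\dots,n$, such that list $l$ has length at most $2^l$, has limiting defect at most $2^{-l-1}\log2+\eta$, and is an initial segment of list $l+1$. In particular, each level is a coarse-graining of the next.
\end{corollary}

\begin{proof}
Choose continuous approximations to the indicators of the $2^n$ finest bands, and add them in dyadic groups to obtain those of the coarser bands. The resulting spans are nested, and the estimate in Proposition~\ref{prop:upper} holds in every basis. Choose nested bases.
\end{proof}

\subsection{The optimal leak of extensive levels}

For a list as in Definition~\ref{def:level}, let $V\subset\K$ be its span, let $\Pi$ be the orthogonal projection onto $V$, and put $\Pi^\perp=1-\Pi$ and $B=\Pi^\perp A\Pi$. Thus $B$ measures the failure of $V$ to be invariant. Define positive operators by $\Sigma_0=0$ and
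\begin{equation}
\langle g,\Sigma_{t+1}g\rangle=\min_{v\in V}\big\langle g-v,(1+A\Sigma_tA)(g-v)\big\rangle .
\label{eq:kalman}
\end{equation}
Our next result bounds the leak from below, although the leak conditions on an infinite past.

\begin{proposition}\label{prop:lower}
For every $m\ge1$, $\ \liminf_{\delta\to0}\liminf_N\T(\bm Z^{N,\delta})\ge\frac12\log\det(1+B^*\Sigma_mB)$.
\end{proposition}

\begin{proof}
By the Markov property, $H(Z_{m+1}|Z_{\le m})\ge H(Z_{m+1}|Z_1,\dots,Z_m,X_0)$. Hence $\T\ge H^{(m+1)}-H^{(m)}-H^{(1)}$, where $H^{(t)}=H(Z_1,\dots,Z_t|X_0)$. Moreover,
\begin{equation*}
S_Ng(X_t)-S_NP^tg(X_0)=\sum_{s=1}^t\Delta_s^N(P^{t-s}g).
\end{equation*}
These variables converge, in conditional law and in second moments, to $\xi_t(g)=\sum_{s=1}^tW_s(A^{t-s}g)$. Here the $W_s$ are independent centred Gaussian processes on $\K$ with covariance $\langle\cdot,\cdot\rangle$. By Lemma~\ref{lem:entropy}, every limit point of $H^{(t)}$ is within $O(\delta)$ of $h_\delta(\Gamma_t)$, where $\Gamma_t$ is the covariance matrix of $(\xi_s(f_j))_{s\le t,j}$. The limit in the statement is therefore at least
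\begin{equation*}
\frac12\log\frac{\det\Gamma_{m+1}}{\det\Gamma_m\,\det\Gamma_1}.
\end{equation*}
Since $\xi_{t+1}(g)=\xi_t(Ag)+W_{t+1}(g)$, Gaussian conditioning shows that $\Sigma_t$ is the covariance of $\xi_t$ given $\{\xi_s(v):s\le t,\,v\in V\}$. The ratio of determinants is thus the determinant of the compression of $1+A\Sigma_mA$ to $V$. As $\Sigma_m\Pi=0$, this is $\det(1+B^*\Sigma_mB)$.
\end{proof}

The following lemma is the source of the sharp constant.

\begin{lemma}\label{lem:operator}
Consider a sequence of finite-rank orthogonal projections $\Pi$ with $\Pi f=f$ and $\|B\|_2\to0$. For every polynomial $\psi$ with $\psi'>0$ on $[0,1]$,
\begin{equation*}
\liminf\|\psi'(A)B\|_1\ge\frac14\int_E\psi'(\lambda)\,d\lambda .
\end{equation*}
\end{lemma}

\begin{proof}
We have $[A,\Pi]=B-B^*$, so $\Pi p(A)f\to p(A)f$ for each polynomial $p$. Thus $\Pi\to1$ strongly on the cyclic subspace of $f$. Let $\K_0$ be the absolutely continuous part of that subspace. There $\tilde A=\psi(A)$ acts as multiplication by $s$ on $L^2(\psi(E),ds)$. Put $\ell=|\psi(E)|=\int_E\psi'$, let $v\in\K_0$ be the constant function $1$, and let $v_t=e^{it\tilde A}v$.

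By Plancherel's theorem, $\frac1{2\pi}\int_{\mathbb R}v_tv_t^*\,dt$ is the projection onto $\K_0$. Hence the operators
\begin{equation*}
M_t=\frac1{2\pi}\int_{-\infty}^tv_uv_u^*\,du,\qquad M=M_0,
\end{equation*}
satisfy $0\le M_t\le1$, $M_t=e^{it\tilde A}Me^{-it\tilde A}$ and $i[\tilde A,M]=vv^*/2\pi$. The commutator $[A,M]$ is Hilbert--Schmidt, because its kernel is a constant times the bounded difference quotient of $\psi^{-1}$.

\emph{Step 1.} We claim that for every polynomial $q$,
\begin{equation}
\langle v,q(M)v\rangle=\ell\int_0^1q(x)\,dx .
\label{eq:uniform}
\end{equation}
This is an instance of the Helton--Howe trace formula~\cite{Helton}; we give a direct proof based on Landau's trace estimate~\cite{Landau}. For $t>0$, let $D=M_t-M$. Then $\tr D=t\ell/2\pi$, and as $t\to\infty$,
\begin{equation*}
\tr D^2=\frac1{4\pi^2}\int_{-t}^t(t-|u|)\,|\langle v,v_u\rangle|^2du=\frac{t\ell}{2\pi}+o(t).
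\end{equation*}
Since $0\le D\le1$, it follows that $\tr D^n=t\ell/2\pi+o(t)$ for every $n\ge1$. From $M^2\le M\le1-D$ we get $\|MD^{1/2}\|_2^2\le\tr(D-D^2)=o(t)$, and so $\|MD\|_1\le\|MD^{1/2}\|_2\|D^{1/2}\|_2=o(t)$. Expanding $(M+D)^n$ now gives $\tr(M_t^n-M^n)=t\ell/2\pi+o(t)$. On the other hand, the derivative of this trace in $t$ is $\frac n{2\pi}\langle v_t,M_t^{n-1}v_t\rangle=\frac n{2\pi}\langle v,M^{n-1}v\rangle$. Hence $\langle v,M^{n-1}v\rangle=\ell/n$, which proves Eq.~\eqref{eq:uniform}.

\emph{Step 2.} Let $q$ be a real polynomial with $q(x)^2x(1-x)\le1$ on $[0,1]$. Put $T=\Pi M\Pi$, $Q=\Pi q(T)\Pi$ and $U=QM\Pi^\perp$. Then $UU^*\le Q(T-T^2)Q\le1$. As $Q$ has finite rank and commutes with $T$,
\begin{equation*}
0=\tr\big(Q[\tilde A,T]\big)=\frac{\langle v,Qv\rangle}{2\pi i}+z-\bar z,\qquad z=\tr\big(U[\tilde A,\Pi]\big).
\end{equation*}
Strong convergence on $\K_0$ gives $\langle v,Qv\rangle\to\langle v,q(M)v\rangle$. By Eq.~\eqref{eq:uniform}, $\liminf|z|\ge\frac\ell{4\pi}\int_0^1q$.

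\emph{Step 3.} The operator $U$ is a fixed polynomial in $\Pi$ and $M$, so $\|[A,U]\|_2$ is bounded. Writing $[A^n,\Pi]=\sum_jA^j[A,\Pi]A^{n-1-j}$ and using cyclicity of the trace,
\begin{equation*}
\tr\big(U[A^n,\Pi]\big)=n\tr\big(UA^{n-1}[A,\Pi]\big)+O\big(\|[A,U]\|_2\,\|[A,\Pi]\|_2\big).
\end{equation*}
Since $U=\Pi U$ and $[A,\Pi]\Pi=B$, we obtain $z=\tr(U\psi'(A)B)+o(1)$. Thus $|z|\le\|\psi'(A)B\|_1+o(1)$.

Finally, let $q$ run through the partial sums of the binomial series of $2(1-(2x-1)^2)^{-1/2}=(x(1-x))^{-1/2}$. Then $\int_0^1q\to\pi$.
\end{proof}

To match this bound we use the root-raised-cosine pulse of signal processing, folded onto an interval.

\begin{lemma}\label{lem:window}
Let $x_j=j-\frac12$. There are continuous orthonormal functions $\phi_1,\dots,\phi_n$ in $L^2[0,n]$ with $\sum_j\phi_j=1$ and
\begin{equation*}
s_n:=\sum_{j=1}^n\int_0^n(x-x_j)^2\phi_j(x)^2dx\le\frac n{16}+o(n).
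\end{equation*}
\end{lemma}

\begin{proof}
The function $\phi(x)=\frac4\pi\frac{\cos2\pi x}{1-16x^2}$ has Fourier transform $\cos(u/4)\,\mathbf 1\{|u|\le2\pi\}$. By Poisson summation its integer translates are orthonormal and sum to $1$, and by Plancherel's theorem $\int x^2\phi^2=1/16$. Put
\begin{equation*}
\phi_j(x)=\sum_{y\in\pm x_j+2n\Z}\phi(x-y).
\end{equation*}
The index sets partition $\Z+\frac12$, so $\sum_j\phi_j=1$. Each $\phi_j$ is even and $2n$-periodic, so unfolding gives $\int_0^n\phi_i\phi_j=\int_{\mathbb R}\phi(x-x_i)\phi_j(x)\,dx=\delta_{ij}$.

With $d_j=\min(x_j,n-x_j)$, the decay of $\phi$ gives $|\phi_j(x)-\phi(x-x_j)|\le C(|x-x_j|+d_j)^{-2}$ on $[0,n]$. The square of this error, weighted by $(x-x_j)^2$, has integral $O(1/d_j)$. The triangle inequality now gives $\sqrt{s_n}\le\sqrt{n/16}+O(\sqrt{\log n})$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Under (A1)--(A3), every admissible $f\in\mathcal E$ satisfies $\liminf_kk\T_k\ge\Theta^2/32$. If its spectrum is regular, then $k\T_k$ and $k\D_k$ both converge to $\Theta^2/32$.
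\end{theorem}

\begin{proof}
\emph{Lower bound.} For each $k$, choose a list whose limiting leak is at most $\T_k+k^{-2}$, which tends to zero by Theorem~\ref{thm:exist}. Since $\Sigma_1=\Pi^\perp$, Proposition~\ref{prop:lower} with $m=1$ gives $\|B\|_2\to0$.

Let $G_m(\lambda)=\sum_{j=0}^{m-1}\lambda^{2j}$. For fixed $m$ we claim that $\Sigma_m=\Pi^\perp G_m(A)\Pi^\perp+o(1)$ in operator norm. Indeed, if this holds for $m$, then $\|[A,\Pi]\|\to0$ gives $1+A\Sigma_mA=\Pi+\Pi^\perp G_{m+1}(A)\Pi^\perp+o(1)$. Both operators are at least $1$, so the minima in Eq.~\eqref{eq:kalman} agree up to a factor $1+o(1)$. This proves the claim for $m+1$.

Let $\psi$ be a polynomial with $0<\psi'\le\sqrt{G_m}$ on $[0,1]$. As $G_m\ge1$ and $B$ has rank at most $k$,
\begin{equation*}
\T_k+k^{-2}\ge\big(\tfrac12-o(1)\big)\tr\big(B^*G_m(A)B\big)\ge\big(\tfrac12-o(1)\big)\frac{\|\psi'(A)B\|_1^2}{k}.
\end{equation*}
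Lemma~\ref{lem:operator} yields $\liminf_kk\T_k\ge\frac1{32}(\int_E\psi')^2$. Let $\psi'\to\sqrt{G_m}$, and then $m\to\infty$.

\emph{Upper bound.} Regard $\nu$ as a measure in $\theta$. By regularity, its support has length $\Theta$. Fix $n$ and a small $\eta>0$, and cut $[0,\pi/2]$ into equal cells of width $w\to0$. Since the support is compact, at most $(\Theta+o(1))/w$ cells have positive mass.

Call a cell of positive mass \emph{good} if it lies in $[\eta,\pi/2]$ and the normalised restriction of $\nu$ to it is within $\eta$ of the uniform law in total variation. By the Lebesgue differentiation theorem for measures, almost every $\theta>\eta$ with $\cos\theta\in E$ eventually lies in a good cell. Hence at most $(\eta+o(1))/w$ cells of positive mass are not good. On each of those we use one indicator, as in Theorem~\ref{thm:exist}. By Eq.~\eqref{eq:band}, it contributes at most $w^2$ to $\frac12\tr(G^{-1}R)$.

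On a good cell we use the $n$ functions of Lemma~\ref{lem:window}, rescaled to the cell and extended by zero. We take $\lambda_j=\cos\theta_j$, where $\theta_j$ is the image of $x_j$. The corresponding block of $G$, divided by $\nu(\text{cell})/n$, is within $C_n\eta$ of the identity. On the cell, $|\cos\theta-\cos\theta_j|/\sin\theta\le(1+w/\sin\eta)|\theta-\theta_j|$. The block therefore contributes at most $w^2(s_n+C_n\eta+o(1))/(2n^2)$.

Given a large $k$, take the smallest possible $w$ with $n(\Theta+\eta)/w\le k$. At most $k$ functions are then used, and $kw\to n(\Theta+\eta)$. Proposition~\ref{prop:upper} gives
\begin{equation*}
\limsup_kk\D_k\le n(\Theta+\eta)\Big[\frac{\Theta(s_n+C_n\eta)}{2n^2}+\eta\Big].
\end{equation*}
Letting $\eta\to0$ and then $n\to\infty$ gives $\Theta^2/32$.
\end{proof}

\subsection{Arbitrary coarse-grainings}

We now remove every restriction on the form of the coarse-graining map. Let $\D(N,K)$ be the infimum of $\D(\bm Z)$ over all spatial coarse-grainings with at most $K$ values such that $Z_t$ determines whether $S_Nf(X_t)\ge0$.

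\begin{theorem}\label{thm:all}
Consider a continuous-time system satisfying (A2), and a gapped $f\in\mathcal E$ with $\Theta>0$. There are constants $c,C>0$ such that, for all sufficiently large $K$,
\begin{equation*}
c\,\frac{\log\log K}{\log K}\le\liminf_N\D(N,K)\le\limsup_N\D(N,K)\le C\,\frac{\log\log K}{\log K}.
\end{equation*}
\end{theorem}

In the proof, $c$ and $C$ are positive constants that do not depend on $k$, $K$, $N$ or the coarse-graining.

\begin{proof}[Proof of the upper bound]
Take the level of Theorem~\ref{thm:exist}, in a basis that is orthonormal in $\K$ and begins with $f/\|f\|$. Then $G=1$. The band variables are as close to orthogonal as we wish, so we may assume $\|\Lambda\|\le2$. With $\delta=k^{-2}$, the explicit error in Lemma~\ref{lem:entropy}(a) gives $\limsup_N\D(\bm Z)\le C/k$.

Each basis variable has limiting variance at most $1/(1-\lambda_*^2)$, so each integer coordinate of $Z_0$ has second moment at most $Ck^4$ for large $N$. Clip the coordinates to $[-k^4,k^4]$, and call the result $\bm Z'$. A coordinate reaches the ends of this range with probability $u\le Ck^{-4}$. By the maximum-entropy bound, clipping it loses entropy at most $\frac u2\log(Ck^4/u)\le Ck^{-4}\log k$. The chain rule gives $\D(\bm Z')\le\D(\bm Z)+2H(Z_0|Z_0')$, so $\limsup_N\D(\bm Z')\le C/k$. The level $\bm Z'$ determines the sign of $S_Nf$ and has at most $(2k^4+1)^k$ values. We may thus take $k\ge c\log K/\log\log K$.
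\end{proof}

\begin{proof}[Proof of the lower bound]
The argument shows that the level must carry about $1/\varepsilon$ Gaussian coordinates, each resolved over about $\log(1/\varepsilon)$ scales.

\emph{Step 0: the limiting process.} Let $\mu=\nu/(1-\lambda^2)$. For continuous $p$ and dyadic rational $t$, put $\xi_t^N(p)=S_Np(P)f(X_t)$. Lemma~\ref{lem:clt} applies to these variables for each time step $s\le1$, because $1-P^{2s}\le1-P^2$.

Choose $K$-valued coarse-grainings $Z^N$ and a subsequence along which $\D(\bm Z^N)\to\varepsilon:=\liminf_N\D(N,K)$. By a diagonal argument we may assume that each label codes a fixed sign, and that all finite-dimensional laws of $(\xi_t^N(p),Z_t^N)$ converge. The limit $(\xi_t,Z_t)$ is stationary and reversible. Let $\F_t$ be its filtration. For $0<t-u\le1$, Lemma~\ref{lem:clt} shows that
\begin{equation*}
W_{u,t}(p)=\xi_t(p)-\xi_u(\lambda^{t-u}p)
\end{equation*}
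is a centred Gaussian process with variance $\int(1-\lambda^{2(t-u)})p^2d\mu$, independent of $\F_u$. Summing these increments over the past shows that $\xi_t$ extends to a centred Gaussian process on $L^2(\mu)$ with variance $\int p^2d\mu$. The label $Z_0$ determines the sign of $\xi_0(1)$. Finally, $I(\xi_0;Z_1|Z_0)=I(\xi_0,Z_0;Z_1)-I(Z_0;Z_1)\le\varepsilon$, since the first term is lower semicontinuous and the second is continuous.

As $\Theta>0$, there are $a>0$ and a set $J\subset(a,1)$ with $\mu(J)>0$ on which $\mu$ is absolutely continuous with density at most some $b$. Let $\HH=L^2((a,1),\mu)$, with norm $|\cdot|$. In this proof $A$ denotes multiplication by $\lambda$ on $\HH$, so $a\le A\le\lambda_*$.

Restricted to $\HH$, the conditional expectations of $\xi_t$ or $W_{u,t}$ given finitely many labels are $\HH$-valued random vectors with finitely many values. Put $m_t=\E[\xi_t|Z_t]=m(Z_t)$, with $m=0$ on labels of probability zero. A hat denotes conditional expectation given $(Z_0,Z_1)$. We use the following consequence of the Donsker--Varadhan inequality (cf.\ Ref.~\cite{Bobkov}), valid for a random linear functional $\zeta$ on $\HH$:
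\begin{equation}
\E_Qe^{\zeta(p)}\le e^{\sigma^2|p|^2/2}\ \text{ for all }p\quad\Longrightarrow\quad|\E_{Q'}\zeta|^2\le2\sigma^2D_{\rm KL}(Q'\|Q).
\label{eq:dv}
\end{equation}
In particular, $|\hat\xi_0|^2\le2\log(1/u)$ on a pair of labels of probability $u$. Hence $\E|m_0|^4\le\E|\hat\xi_0|^4\le C\log^2K$.

\emph{Step 1: the level carries many coordinates.} Let $\Gamma$ be the covariance operator of $\hat\xi_0$. It has finite rank, and $0\le\Gamma\le1$. With $W=W_{0,1}$,
\begin{equation*}
\E\,\hat\xi_1(p)\hat\xi_0(q)=\langle Ap,\Gamma q\rangle+R(p,q),\qquad R(p,q)=\E\,\hat W(p)\xi_0(q).
\end{equation*}
By reversibility the left side is symmetric in $p$ and $q$, so $\|[A,\Gamma]\|_2\le2\|R\|_2$. Bessel's inequality gives $\|R\|_2^2\le\E\big|\E[\hat W|\xi_0,Z_0]\big|^2$. Given $Z_0$, the vector $\hat W$ is a function of $Z_1$, and Jensen's inequality gives $\E[e^{\hat W(p)}|Z_0]\le e^{|p|^2/2}$. Apply Eq.~\eqref{eq:dv} to the laws of $Z_1$ given $Z_0$ and given $(\xi_0,Z_0)$. This yields $\|R\|_2^2\le2\varepsilon$, and hence
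\begin{equation*}
\|[A,\Gamma^2]\|_1\le2\|\Gamma\|_2\|[A,\Gamma]\|_2\le2\sqrt{8\varepsilon\tr\Gamma}.
\end{equation*}

Now let $p=\mathbf 1_J$. Since $Z_0$ determines the sign of $\xi_0(1)$,
\begin{equation*}
\langle p,\Gamma p\rangle\ge\big(\E\,\xi_0(p)\operatorname{sgn}\xi_0(1)\big)^2=\frac{2\mu(J)^2}{\pi\,\mu([0,1])},
\end{equation*}
and so $\langle p,\Gamma^2p\rangle\ge c$. The vectors $p_t=e^{itA}p$ tend weakly to zero, and Plancherel's theorem gives $\int|\langle q,p_t\rangle|^2dt\le2\pi b|q|^2$ for all $q$. Using the singular value decomposition of $[A,\Gamma^2]$,
\begin{equation*}
c\le\langle p,\Gamma^2p\rangle\le\int_0^\infty|\langle p_t,[A,\Gamma^2]p_t\rangle|\,dt\le2\pi b\,\|[A,\Gamma^2]\|_1 .
\end{equation*}
Therefore $\varepsilon>0$ and $\tr\Gamma\ge c/\varepsilon$.

\emph{Step 2: these coordinates move gradually.} If $\varepsilon\ge(\log K)^{-8/9}$ there is nothing to prove, so assume the opposite. Then $\varepsilon$ is small, and $\eta:=\varepsilon^{1/4}\log K\le\varepsilon^{-7/8}$.

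By Pinsker's inequality, we can construct $Z_1'$ whose law given $(\xi_0,Z_0)$ is that of $Z_1$ given $Z_0$, with $\mathbb P\{Z_1'\ne Z_1\}\le\sqrt\varepsilon$. Write $\hat\xi_0-m_0=v(Z_0,Z_1)=v$, and put $v'=v(Z_0,Z_1')$. As $\E[v|Z_0]=0$, we have $\E\,\xi_0(v)=\E|v|^2$ and $\E\,\xi_0(v')=0$. Moreover, $|\xi_0(v)|$ is at most $|v|$ times the largest modulus of $K^2$ standard Gaussians, and likewise for $v'$. Both variables thus have $L^2$ norm at most $C\log K$. They coincide when $Z_1'=Z_1$, so the Cauchy--Schwarz inequality gives $\E|v|^2\le C\eta$. For large $K$ it follows that
\begin{equation}
\kappa:=\E|m_0|^2=\tr\Gamma-\E|v|^2\ge c/\varepsilon,\qquad\eta\le C\varepsilon^{1/8}\kappa .
\label{eq:kappa}
\end{equation}

Next, $\E[m_1|Z_0]-Am_0=\E[m_1-\hat\xi_1|Z_0]$. By reversibility, its mean square is at most $\E|v|^2\le C\eta$. Return to finite $N$, and put $m^N=m(Z^N)\in L^2(\rho)\otimes\HH$. The same coupling, with $X_0$ in place of $\xi_0$, and the fourth-moment bound on $m$ give
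\begin{equation*}
\E\big|Pm^N(X_0)-\E[m(Z_1^N)|Z_0^N]\big|^2\le C\eta+o(1).
\end{equation*}
Combining the last two estimates, $\limsup_N\|(P-A)m^N\|^2\le C\eta$. The operators $P$ and $A$ act on different tensor factors, and $A\ge a$. The component of $m^N$ in the spectral subspace $\{P\le a/2\}$ therefore has squared norm at most $C\eta+o(1)$. On the complement, $1-P^s\le s\log(2/a)$. For dyadic $s\in[\varepsilon^{1/8},1]$ we conclude that
\begin{equation}
\E|m_0-m_{-s}|^2=\lim_N2\big(m^N,(1-P^s)m^N\big)\le C(s\kappa+\eta)\le Cs\kappa .
\label{eq:increment}
\end{equation}

\emph{Step 3: every time scale costs entropy.} Let $s=2^{-j}\in[\varepsilon^{1/8},1]$, and now put $W=W_{-s,-s/2}$. Its covariance on $\HH$ is $1-A^s\le Cs$. By reversibility, $\E[\xi_{-u}|Z_0]=A^um_0$ for dyadic $u\in[0,1]$, so $\E[W|Z_0]=A^{s/2}(1-A^s)m_0$. Here $A^{s/2}(1-A^s)\ge cs$, and $W$ is independent of $m_{-s}$. Hence $\E\,W(m_0-m_{-s})\ge cs\kappa$.

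By Eq.~\eqref{eq:increment} and the Cauchy--Schwarz inequality, $\E\big|\E[W|Z_0,Z_{-s}]\big|^2\ge cs\kappa$. Equation~\eqref{eq:dv} then gives $I(W;Z_0,Z_{-s})\ge c\kappa$. Since $W$ is $\F_{-s/2}$-measurable and independent of $\F_{-s}$,
\begin{equation*}
H(Z_0|\F_{-s})-H(Z_0|\F_{-s/2})\ge I(W;Z_0|\F_{-s})=I(W;Z_0,\F_{-s})\ge c\kappa .
\end{equation*}
Summing over $j$ and using Eq.~\eqref{eq:kappa} gives $\log K\ge H(Z_0)\ge c\,\varepsilon^{-1}\log(1/\varepsilon)$. As $1/\varepsilon\ge(\log K)^{8/9}$, we obtain $\varepsilon\ge c\log\log K/\log K$.
\end{proof}

\subsection{Closure without detailed balance}

We end by showing that (A3) cannot be omitted from Theorem~\ref{thm:exist}. For the conveyor of Section~\ref{sec:conveyor}, take $d=1$ and $\mathcal S=\{\pm1\}^{\{0,1,\dots\}}$, let $\rho$ be uniform, and set
\begin{equation*}
X_{t+1}(y,i)=X_t(y,i+1)\,\omega_{t+1}(y,i),
\end{equation*}
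where the $\omega_t(y,i)$ are independent signs of mean $\alpha\in(0,1)$. Assumptions (A1) and (A2) hold. Let $f(x)=x(0,0)$.

\begin{theorem}\label{thm:driven}
For the conveyor, let $Y_t$ be any function of $S_Nf(X_t)$. Every spatial coarse-graining $\bm Z$ of finite entropy such that $Z_t$ determines $Y_t$ satisfies $\T(\bm Z)\ge\T(\bm Y)$. In particular, $\T_k=-\frac12\log(1-\alpha^2)$ for every $k$.
\end{theorem}

\begin{proof}
The entropy rate is invariant under time reversal, so $H(Z_1|Z_{\le0})=H(Z_0|Z_{\ge1})\ge H(Z_0|X_1)$ by the Markov property. Thus
\begin{equation*}
\T(\bm Z)\ge H(Z_0|X_1)-H(Z_1|X_0).
\end{equation*}
Let $X\sim\rho$, and let $Y$ and $Z$ be its coarse-grainings. Multiply the spins of $X$ by independent signs of mean $\alpha$. Denote the boundary layer of the result by $U$, and its remaining layers by $V$.

The configuration $X_1$ is a noisy copy of $X_0$ without its boundary layer, so $H(Z_0|X_1)=H(Z|V)$. The configuration $X_0$ consists of a noisy copy of all of $X_1$ and one independent layer, so $H(Z_1|X_0)=H(Z|U,V)$. As $(Y,U)$ is independent of $V$,
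\begin{equation*}
\T(\bm Z)\ge I(Z;U|V)\ge I(Y;U|V)=I(Y;U).
\end{equation*}
The process $\bm Y$ is i.i.d., so $\T(\bm Y)=I(Y;U)$. For $Y=\lfloor S_Nf/\delta\rfloor$, the central limit theorem and Lemma~\ref{lem:entropy} show that this tends to $-\frac12\log(1-\alpha^2)$ as $N\to\infty$ and then $\delta\to0$.
\end{proof}

\end{document}
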